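# Random-Threshold Matrix Sampling: A Short Proof of the Multi-Scale Column Sum Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgs, Brautbar, Chayes and Teng showed how to separate the columns of sum at least $\Delta$ in an $n\times n$ right-stochastic matrix from those of sum below $\Delta/c$ at cost $\tilde O(n/\Delta)$. In their model, rows can be read only approximately, at a cost that grows with the precision. They used this theorem to find the nodes of significant PageRank in sublinear time.

We give a short, self-contained proof of their theorem, with a slightly better bound. The proof turns the row oracle into a sampler. Comparing one random row with one random threshold produces a set that contains each column with probability nearly proportional to its sum. It then suffices to repeat this experiment and count.

## 1 Introduction

Many questions about a large network concern only its most important nodes. When the importance of a node is a sum of contributions from other nodes, finding these nodes amounts to finding the heavy columns of a matrix that is too large to read.

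**Identifying Nodes with Significant PageRanks.** Normalize PageRank so that its values on an $n$-node graph add up to $n$. Borgs, Brautbar, Chayes and Teng [4] studied the following problem.

> **SignificantPageRanks:** *Given a directed graph, a threshold $1\le\Delta\le n$ and a factor $c>1$, find a set that includes every node of PageRank at least $\Delta$ and excludes every node of PageRank below $\Delta/c$.*

They solved it in time $\tilde O(n/\Delta)$, using only random nodes and random out-links, and showed that this is nearly optimal.

**Multi-Scale Matrix Sampling.** Their solution passes through a more general problem. In it, a query returns one row of a matrix up to additive error $\epsilon$ and a small multiplicative error, at a cost of about $1/\epsilon$. Section 4.1 gives the exact model, which has four cost parameters $c_1,\dots,c_4$.

> **SignificantMatrixColumns:** *Given such access to an $n\times n$ right-stochastic matrix, find a set that includes every column of sum at least $\Delta$ and excludes every column of sum below $\Delta/c$.*

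The main theorem of [4] (Theorem 4.3, "Multi-Scale Column Sum") solves this problem with failure probability $\delta$ at cost

$$
O\!\left(c_1\,\frac n\Delta\Big(\frac1{c-1}\Big)^{c_2+3}\log^{c_3+2}\!\Big(\frac1{c-1}\Big)\,\log^{c_3+c_4+3}n\,\log^2\frac2\delta\right). \tag{1}
$$

The factors involving $c$ describe the behavior as $c\to1$, and are to be read as constants for $c>3/2$. We prove this theorem in full, for every $c>1$ and with a worst-case cost bound.

**Sampling with a Random Threshold.** Choose a row $i$ and a threshold $u\in(0,1]$ uniformly at random. The probability that $m_{ij}\ge u$ is the sum of column $j$ divided by $n$. To make this comparison nearly correctly, for all $j$ at once, we only need the row to within a small fraction of $u$. This costs about $1/u$, which is logarithmic on average once tiny thresholds are excluded. So the oracle provides cheap samples, and the heavy columns are those sampled often.

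**Discussion.** The proof in [4] follows a schedule of precisions and evaluates a Riemann sum along it. It then conditions on the success of all queries, encloses each noisy count between two auxiliary sums, and proves concentration for those sums.

Here all rounds are alike. The additive error, the multiplicative error and the failure of the oracle are absorbed into one probability before any sum is formed (Lemma 4.1). The remaining argument is the ordinary one for finding the frequent outcomes of an experiment (Lemma 3.1). The price is that the cost becomes random, which we handle with a cutoff.

For PageRank alone, a direct proof by sampling random walks is already known, and we do not claim to simplify it. Our contribution is to make the general matrix theorem follow from that same counting argument and one short lemma.

**Related Work.** The idea of counting threshold crossings, with the precision of each query tied to its threshold, is already in [4]; see also [11]. Cycling through our thresholds instead of drawing them essentially recovers their algorithm.

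Uniform random thresholds appear in priority sampling [8]. They also appear in the Precision Sampling Lemma of Andoni, Krauthgamer and Onak [2], which is the closest precedent for Lemma 4.1 and contains a similar two-sided comparison. That lemma estimates one sum from approximations of all its terms, and its proof also uses a pair of auxiliary sums. Later proofs use exponential random variables and medians [1, 7]. We use none of these results.

The random-walk sampler for PageRank is from [3, 9]. Bressan, Peserico and Pretto bound its total cost in [5] and use it to find all high-scoring nodes in [6, Lemma 7]. The square-root form of the Chernoff bound in our appendix goes back to Okamoto [10].

**Organization.** Section 2 fixes notation. Section 3 solves the problem when samples are available. Section 4 builds the sampler and proves the main theorem. Section 5 treats PageRank, and the appendix proves the one tail bound we need.

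## 2 Preliminaries

We write $[1:n]=\{1,\dots,n\}$, and $\log$ has base 2. Throughout, $n\ge2$, $1\le\Delta\le n$, $c>1$ and $0<\delta<1$. Set

$$
\beta=\frac{c-1}{11c},\qquad
h=\Big\lceil\frac{n}{\beta\Delta}\Big\rceil,\qquad
N=\Big\lceil\frac{n}{\beta^2\Delta}\ln\frac{2n}{\delta}\Big\rceil .
$$

Thus $0<\beta<1/11$ and $1/c=1-11\beta$. We will use $h$ possible thresholds and $N$ rounds. As in [4], arithmetic operations and random choices take unit time, vectors are stored by their nonzero entries, and implied constants may depend on $c_2,c_3,c_4$.

## 3 Identifying Significant Indices by Counting

We begin with an easier problem. Let $\sigma_1,\dots,\sigma_n\ge0$ be unknown scores. Call a set *correct* if it includes every $j$ with $\sigma_j\ge\Delta$ and excludes every $j$ with $\sigma_j<\Delta/c$.

A *sampler* for these scores is a procedure that returns a random set $T\subseteq[1:n]$ such that, for every $j$ and conditionally on all earlier calls,

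$$
(1-4\beta)\sigma_j-2\beta\Delta\;\le\;n\Pr[j\in T]\;\le\;\sigma_j+\beta\Delta. \tag{2}
$$

No independence between different indices is required.

**Algorithm 1: Count**

1. Call the sampler $N$ times. Record in a balanced search tree how many of the returned sets contain each index.
2. Return the indices whose count is at least $(1-8\beta)N\Delta/n$.

**Lemma 3.1 (Counting).** *Count returns a correct set with probability at least $1-\delta/2$.*

*Proof.* Put $K=N\Delta/n$ and $k=(1-8\beta)K$. By (2), each call returns $j$ with conditional probability

- at least $(1-6\beta)\Delta/n$ if $\sigma_j\ge\Delta$;
- at most $(1-10\beta)\Delta/n$ if $\sigma_j<\Delta/c$.

Apply Lemma A.1 to the count of $j$, with $\mu=(1-6\beta)K$ or $\mu=(1-10\beta)K$ respectively. In both cases

$$
|\sqrt k-\sqrt\mu|=\frac{2\beta K}{\sqrt k+\sqrt\mu}\ge\beta\sqrt K .
$$

So $j$ is misclassified with probability at most $e^{-\beta^2K}\le\delta/(2n)$. Sum over $j$. ∎

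## 4 Random-Threshold Matrix Sampling

### 4.1 The Matrix Access Model

Let $M=(m_{ij})$ be an $n\times n$ matrix with nonnegative entries and row sums 1. Let $\sigma_j=\sum_i m_{ij}$.

For $\epsilon,\lambda,p\in(0,1)$, the query $\mathit{matrixAccess}(i,\epsilon,\lambda,p)$ returns a sparse vector $x$. It *succeeds* if

$$
|x_j-m_{ij}|\le\lambda m_{ij}+\epsilon\qquad\text{for all }j. \tag{3}
$$

Whatever happened before it, a query fails with probability at most $p$, and then $x$ may be arbitrary. In the $(c_1,c_2,c_3,c_4)$-SARA model of [4], where the $c_i$ are positive integers, the cost of the query and the number of nonzero entries of $x$ are both at most

$$
c_1\,\lambda^{-c_2}\,\frac{\log^{c_3}(1/\epsilon)}{\epsilon}\,\log^{c_4}n\,\log\frac1p. \tag{4}
$$

### 4.2 From One Query to One Sample

**Algorithm 2: RowSample**

1. Draw $i\in[1:n]$ and $t\in[1:h]$ uniformly and independently. Put $u=t/h$.
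2. Let $x=\mathit{matrixAccess}(i,\beta u,\beta,1/h)$.
3. Let $T=\{j: x_j\ge(1+2\beta)u\}$. Return $T$ if $|T|\le1/u$, and the empty set otherwise.

The size test only prevents a failed query from causing too many counter updates.

**Lemma 4.1 (Random Threshold).** *RowSample is a sampler for the column sums of $M$.*

*Proof.* Suppose the query succeeds. We claim that

$$
u\le(1-4\beta)m_{ij}\quad\Longrightarrow\quad j\in T\quad\Longrightarrow\quad u\le m_{ij}. \tag{5}
$$

If $u\le(1-4\beta)m_{ij}$, then $(1+3\beta)u\le(1-\beta)m_{ij}$, so (3) gives $x_j\ge(1+2\beta)u$. If $m_{ij}<u$, then (3) gives $x_j<(1+2\beta)u$. This proves (5). Since row $i$ sums to 1, it follows that $|T|\le1/u$, so $T$ is returned.

For $y\in[0,1]$ we have $y-1/h\le\Pr[u\le y]\le y$. Averaging over $i$, the first event in (5) has probability at least $(1-4\beta)\sigma_j/n-1/h$, and the last has probability at most $\sigma_j/n$. The query fails with probability at most $1/h$. Hence

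$$
(1-4\beta)\frac{\sigma_j}{n}-\frac2h\;\le\;\Pr[j\text{ is returned}]\;\le\;\frac{\sigma_j}{n}+\frac1h .
$$

This implies (2), because $n/h\le\beta\Delta$. ∎

### 4.3 The Algorithm

Let $t_r$ be the value of $t$ drawn in round $r$, and put $B=N(1+\ln h)/h$.

**Algorithm 3: ColumnSum**

1. Run Count with the sampler RowSample.
2. If $1/t_1+\dots+1/t_r>4B$ in some round $r$, stop before that round's query and return the empty set.

**Theorem 4.2 (Column Sum).** *ColumnSum solves SignificantMatrixColumns with probability at least $1-\delta$. In the $(c_1,c_2,c_3,c_4)$-SARA model, its cost on every run, including bookkeeping, is*

$$
O\!\left(c_1\,\frac n\Delta\,\beta^{-c_2-3}\,\log^{c_3+2}\!\Big(\frac n{\beta\Delta}\Big)\,\log^{c_4}n\,\log\frac{2n}\delta\right). \tag{6}
$$

*Proof.* Without the cutoff, the output is correct with probability at least $1-\delta/2$, by Lemmas 3.1 and 4.1.

The variables $1/t_r$ are independent, lie in $[0,1]$, and have mean at most $(1+\ln h)/h=B/N$. By Lemma A.1 with $\mu=B$ and $k=4B$, the cutoff occurs with probability at most $e^{-B}$. Since $B\ge N/h\ge\ln(2n/\delta)$, this is at most $\delta/4$. So the algorithm fails with probability less than $\delta$.

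By (4), making and scanning the query of round $r$ costs $O(Uh/t_r)$, where

$$
U=c_1\,\beta^{-c_2-1}\log^{c_3}(h/\beta)\,\log^{c_4}n\,\log h .
$$

The round updates at most $h/t_r$ counters at cost $O(\log n)$ each. This is also $O(Uh/t_r)$, since $c_4\ge1$. Reading the counters at the end costs no more than updating them. The cutoff therefore bounds the total by $O(UhB)=O(UN\log h)$. As $h/\beta\le h^2$, this is (6). ∎

**Comparison with (1).** We have

$$
\log\frac n{\beta\Delta}\le2\log n\,\log\frac1\beta,\qquad \log\frac{2n}\delta\le2\log n\,\log\frac2\delta .
$$

Also, $1/\beta\le17/(c-1)$ for $c\le3/2$, and $1/\beta\le33$ otherwise. Thus (6) implies (1), even with $\log(2/\delta)$ in place of its square.

**Remark.** The bound (1) also holds if each query fails with probability at most $p$ but the failures are arbitrarily correlated. Use $p=\delta/(4N)$ in RowSample, and for the analysis replace each failed answer by the exact row. The modified procedure always satisfies (5), so it is a sampler. It differs from the actual run with probability at most $\delta/4$, so the total failure probability is at most $\delta/2+\delta/4+\delta/4$. In $U$, the factor $\log h$ becomes $\log(4N/\delta)=O(\log n\,\log(1/\beta)\,\log(2/\delta))$, which keeps the cost within (1).

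## 5 Identifying Nodes with Significant PageRank

For completeness, we also derive the upper and lower bounds for PageRank. Neither argument is new.

### 5.1 Sampling from PageRank

Let $P$ be the random-walk matrix of a directed graph in which every node has an out-link. Let $\alpha\in(0,1)$ be the teleportation probability. The PageRank vector is the solution of $\sigma=\alpha\mathbf 1+(1-\alpha)\sigma P$, namely

$$
\sigma=\sum_{\ell\ge0}\alpha(1-\alpha)^\ell\,\mathbf 1P^\ell. \tag{7}
$$

**Theorem 5.1 (Significant PageRanks).** *SignificantPageRanks can be solved with probability at least $1-\delta$ using $O(N/\alpha)$ random nodes and random out-links, in worst-case time $O(N/\alpha+N\log n)$. For fixed $\alpha$ and $c$, this is $\tilde O(n/\Delta)$.*

*Proof.* Start at a uniformly random node. Repeatedly toss a coin, stopping with probability $\alpha$ and otherwise following a random out-link. By (7), the walk ends at $j$ with probability $\sigma_j/n$. Returning its endpoint is therefore a sampler, and Lemma 3.1 applies.

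Allow $\lceil4N/\alpha\rceil$ tosses in all. They suffice for $N$ walks unless fewer than $N$ of them say "stop". By Lemma A.1 with $\mu=4N$ and $k=N$, this has probability at most $e^{-N}\le\delta/2$. Each walk updates one counter. ∎

### 5.2 A Lower Bound

The following is a variant of the star constructions in [4]. Put $b=\lceil\Delta/(1-\alpha)\rceil$ and $g=\lfloor n/b\rfloor$. For fixed $\alpha$ and $b\le n$, we have $g=\Omega(n/\Delta)$.

**Theorem 5.2 (Lower Bound).** *Some $n$-node graph has at least $g$ nodes of PageRank at least $\Delta$. Moreover, if $\Delta>c$, every algorithm that solves SignificantPageRanks with probability at least $2/3$ makes at least $g/3$ queries in expectation on some graph. This holds even if a query may name any node and reveals its links and its PageRank.*

*Proof.* Let $G_0$ consist of $n$ self-loops, so that every PageRank is 1. Fix $g$ disjoint blocks of $b$ nodes. To *activate* a block, redirect all its links to one of its nodes. By (7), that node then has PageRank at least $(1-\alpha)b\ge\Delta$. Activating every block proves the first claim.

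If $\Delta>c$, the output must be empty on $G_0$ and nonempty when one block is activated. With the same random choices, the runs on these two graphs agree until a node of that block is queried. Hence, on $G_0$, each block is queried with probability at least $2/3-1/3$. Sum over the blocks. ∎

## Appendix A: Concentration Bounds

**Lemma A.1 (Chernoff Bound).** *Let $X=X_1+\dots+X_m$ with each $X_r\in[0,1]$, and let $\mu,k>0$. Write $\mathbf E_r$ for expectation conditional on $X_1,\dots,X_{r-1}$.*

1. *If $k\ge\mu$ and $\mathbf E_r[X_r]\le\mu/m$ for all $r$, then $\Pr[X\ge k]\le e^{-(\sqrt k-\sqrt\mu)^2}$.*
2. *If $k\le\mu$ and $\mathbf E_r[X_r]\ge\mu/m$ for all $r$, then $\Pr[X\le k]\le e^{-(\sqrt k-\sqrt\mu)^2}$.*

*Proof.* Put $z=\sqrt{k/\mu}$, so that $z\ge1$ in the first case and $z\le1$ in the second. By convexity, $z^y\le1+(z-1)y$ for $y\in[0,1]$. In both cases this gives $\mathbf E_r[z^{X_r}]\le e^{(z-1)\mu/m}$, and hence $\mathbf E[z^X]\le e^{(z-1)\mu}$.

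In both cases the event in question implies $z^X\ge z^k$. By Markov's inequality and $1/z\le e^{1/z-1}$, its probability is at most

$$
z^{-k}e^{(z-1)\mu}\le e^{(1/z-1)k+(z-1)\mu}=e^{-(\sqrt k-\sqrt\mu)^2}. \qquad ∎
$$
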